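\documentclass{article}
\usepackage{times}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\opt}{{\omega^*}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathcal C}
\newcommand{\Oh}{\mathcal O}
\newcommand{\brho}{\overline\rho}
\newcommand{\LinPSRL}{\textsc{LinPSRL}}
\newcommand{\LinUCB}{\textsc{LinUCB}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Regret Analysis of Exploration with Linear Q-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit episodic Markov decision processes (MDPs) whose optimal Q-function is linear in $d$ known features. Azizzadenesheli and Anandkumar bound the Bayesian regret of posterior sampling over $T$ episodes of length $H$ by $\Oh(d\sqrt{\brho HT}\log T)$, where $\brho$ measures how well the played features cover the optimal ones. We give a short, self-contained proof of this theorem, for the same algorithm and the same $\brho$. It compares the posterior sample directly with the true parameter, uses no confidence set, and needs only a variance bound on the noise. The companion bound for optimism is false for the confidence sets originally proposed, as a one-dimensional example shows. With different sets, our argument gives that bound when coverage holds on every subset of episodes. When coverage holds only on initial segments, it loses a factor $\sqrt2$ in each coverage constant.
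\end{abstract}

\section{Introduction}

An agent in a large MDP has to judge actions it has never taken from the outcomes of others. A basic model for this assumes that the optimal Q-function is linear in known features. Each step of an episode is then a linear regression, but its target contains the unknown value of the next step. A regret analysis has to control how errors travel backward through these regressions.

Azizzadenesheli and Anandkumar~\cite{AA} study a posterior sampling algorithm, \LinPSRL, and an optimistic algorithm, \LinUCB, in this model. For both they state a regret bound of $\Oh(d\sqrt{\brho HT}\log T)$. Their analysis regresses on pessimistic targets, surrounds the estimates with recursively defined ellipsoids, and decomposes the regret through optimistic parameters indexed by states and policies. We replace these constructions with one deterministic inequality between two parameters.

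\textbf{Contribution 1 -- Bayesian regret:}
We prove Theorem~1 of~\cite{AA} in full. Two parameters that both fit their own Bellman targets, and whose greedy features are both covered by the data, must be close (Lemma~\ref{lem:pair}). The true parameter has these properties. The posterior sample has the same joint law with the data, so it has them too. The Cauchy--Schwarz inequality then bounds the regret.

\textbf{Contribution 2 -- Frequentist regret:}
Theorem~2 of~\cite{AA} fails for the confidence sets defined there (Appendix~\ref{apx:example}), so those sets have to change. We use the set of all parameters with the two properties above. This gives the stated bound if coverage holds on all subsets of episodes. If it holds only on initial segments of the algorithm's own run, our bound falls short of the stated one by a factor of at most $2^{(H-1)/2}$.

\textbf{Comparison:}
Our Bayesian proof has no pessimistic or optimistic parameter, no exponential supermartingale, no stopping time and no failure event. It rests on three short lemmas, all proved here. It also closes a gap, because the original Bayesian proof relies on the confidence lemma that Appendix~\ref{apx:example} refutes.

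\section{Linear Q-function}

\subsection{Preliminaries}

An MDP has horizon $H$, discount factor $\gamma\in[0,1]$ and initial distribution $P_0$. The step $h\in[H]=\{1,\dots,H\}$ is part of the state. A feature map $\phi(x,a)\in\mathbb R^d$ is known. For a parameter $\omega=(\omega^1,\dots,\omega^H)$ and a state $x$ at step $h$, put
\[
\pi_\omega(x)=\arg\max_a\phi(x,a)^\top\omega^h,\qquad
\phi_\omega(x)=\phi(x,\pi_\omega(x)),\qquad
V_\omega(x)=\phi_\omega(x)^\top\omega^h,
\]
with $V_\omega=0$ after step $H$. As usual, spaces are standard Borel, and maximizers exist and are chosen by a fixed measurable rule. We assume that $Q^*(x,a)=\phi(x,a)^\top\opt^h$ for some $\opt$, so that $\pi_\opt$ is optimal.

Episode $t$ consists of states $x_t^h$, actions $a_t^h$ and rewards $r_t^h$. Write $\phi_t^h=\phi(x_t^h,a_t^h)$, $\|u\|_G^2=u^\top Gu$, and
\[
\chi_t^h=\sum_{i\le t}\phi_i^h{\phi_i^h}^\top,\qquad
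\nu_t^h=r_t^h+\gamma V_\opt(x_t^{h+1})-{\phi_t^h}^\top\opt^h .
\]
By the Bellman equation, $\nu_t^h$ has mean zero given the MDP and everything up to the choice of $a_t^h$. The regret is
\[
\E\sum_{t=1}^T\Big[V_\opt(x_t^1)-\sum_{h=1}^H\gamma^{h-1}r_t^h\Big].
\]
We call it $\mathbf{Reg}_T$ for a fixed MDP, and $\mathbf{BayesReg}_T$ for an MDP drawn from a prior.

\subsection{LinReL}

The assumptions of~\cite{AA} are as follows.
\begin{itemize}
\item Under the conditioning above, $\nu_t^h$ is $\sigma$-sub-Gaussian.
\item $\|\phi\|_2\le L_\phi$, $\|\opt^h\|_2\le L_\omega$, and expected returns lie in $[0,1]$.
\item There are constants $\lambda>0$ and $\rho_h\ge0$ such that, almost surely, for all $h$ and $t$,
\begin{equation}\label{eq:trace}
\sum_{i\le t}\|\phi_\opt(x_i^h)\|^2_{(\lambda I+\chi_t^h)^{-1}}\le\rho_h^2 .
\end{equation}
\end{itemize}
Thus $\opt$ lies in the set $\Omega$ of parameters with $\|\omega^h\|_2\le L_\omega$ and $\phi(x,a)^\top\omega^h\in[0,1]$ for every $h$ and every pair $(x,a)$ at step $h$.

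Say that $\omega$ is \emph{covered} on a set $S$ of episodes if
\begin{equation}\label{eq:cover}
\sum_{i\in S}\phi_\omega(x_i^h)\phi_\omega(x_i^h)^\top\preceq
\rho_h^2\Big(\lambda I+\sum_{i\in S}\phi_i^h{\phi_i^h}^\top\Big)\qquad(2\le h\le H).
\end{equation}
The trace of a positive semidefinite matrix bounds its largest eigenvalue, so \eqref{eq:trace} implies that $\opt$ is covered on every $[t]$. We use only this consequence of \eqref{eq:trace}.

Set $\rho_{H+1}=0$ and
\[
c_H=1,\qquad c_h=1+\gamma\rho_{h+1}c_{h+1},\qquad
\brho=\sum_{h=1}^H\gamma^{2(h-1)}c_h^2,\qquad
\ell=d\log(1+TL_\phi^2/\lambda).
\]
Expanding the recursion shows that $\brho$ is the quantity $\brho_\lambda^H(\gamma)$ of~\cite{AA}, whose summation index is $i=H-h+1$. Throughout, $T\ge2$, and constants in $\Oh(\cdot)$ depend only on $\sigma,\lambda,L_\phi,L_\omega$.

\textbf{\LinPSRL:}
The input is a prior $\Pi$ on MDPs and a likelihood. Before episode $t$ the agent draws an MDP $M_t$ from the posterior. It then follows $\pi_{\omega_t}$, where $\omega_t$ is the parameter of $M_t$.

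The word likelihood has its usual meaning. In each MDP $m$, the laws of the initial state and of the reward and next state have jointly measurable densities with respect to those of one reference MDP. Their product along an episode $z$ is the likelihood $p(z\mid m)$, which may vanish. Nothing is assumed about the reference MDP.

\begin{theorem}[Bayesian Regret]\label{thm:bayes}
For any prior and likelihood under which the assumptions hold, \LinPSRL{} satisfies
\[
\mathbf{BayesReg}_T=\Oh\big(d\sqrt{\brho HT}\log T\big).
\]
It suffices that the conditional variance of $\nu_t^h$ be at most $\sigma^2$. If $P_0$ is the same in all MDPs, the explicit bound is $3(2\beta+1)\sqrt{\ell\brho HT}$, where $\beta=\sigma\sqrt\ell+\sqrt{2\lambda}L_\omega$.
\end{theorem}
\textit{See Appendix~\ref{apx:bayes} for the proof, and Appendix~\ref{apx:variants} for the case where $P_0$ depends on the MDP.}

\textbf{\LinUCB:}
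At state $x_t^h$ the agent maximizes $\phi(x_t^h,a)^\top w$ over actions $a$ and vectors $w\in\C_{t-1}^h$, and acts arbitrarily if this set is empty. To specify the sets, let $\Lambda_t^h=2\lambda I+\chi_t^h$ and define the \emph{residual}
\begin{equation}\label{eq:residual}
e_t^h(\omega)=\Big\|\sum_{i\le t}\phi_i^h\big(r_i^h+\gamma V_\omega(x_i^{h+1})\big)-\Lambda_t^h\omega^h\Big\|_{(\Lambda_t^h)^{-1}} .
\end{equation}
Put $\beta'=\sigma\sqrt{\ell+4\log(HT)}+\sqrt{2\lambda}L_\omega$. Let $\C_t$ consist of those $\omega\in\Omega$ that are covered on every subset of $[t]$ and have $e_t^h(\omega)\le\beta'$ for all $h$. We take $\C_t^h$ to be the closure of $\{\omega^h:\omega\in\C_t\}$. We make no claim of computational efficiency.

\begin{theorem}[Frequentist Regret]\label{thm:freq}
Let the assumptions hold.

(a) If $\opt$ is almost surely covered on every subset of $[T]$, then \LinUCB{} with these sets satisfies
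\[
\mathbf{Reg}_T\le\min\Big\{T,\ 1+(2\beta'+1)\sqrt{\ell\brho HT}\Big\}
=\Oh\big(d\sqrt{\brho HT}\log T\big).
\]
(b) Without this extra hypothesis, define $\C_t$ by testing coverage on $[t]$ alone. The same bound then holds with $\brho$ computed from the constants $\sqrt2\rho_h$.
\end{theorem}
\textit{See Appendix~\ref{apx:ucb} for the proof.}

Condition \eqref{eq:trace} is stated in~\cite{AA} once for both algorithms. If it is read as a property of the MDP, valid for any sequence of episodes, then part (a) applies. If it is read as a property of the algorithm's own run, then part (b) applies. Theorem~\ref{thm:bayes} needs only the second, weaker reading.

\section{Related Work}

The model, the coverage condition and the idea of propagating errors backward with the factors $\rho_h$ are from~\cite{AA}. We know of no other proof of their bounds. Linearity of $Q^*$ alone does not allow polynomial sample complexity~\cite{WAS,WWK}. Constraints on residuals such as \eqref{eq:residual} appear in the algorithm of Zanette et al.~\cite{ZLKB}, who assume that the linear class is nearly closed under Bellman backups.

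Several of our tools are standard. The equality in law of the sample and the truth underlies the analyses in~\cite{ORV,RV}. The determinant inequality and the recursion for the quadratic form of the noise go back to Lai and Wei~\cite{LW}, and Dani et al.~\cite{DHK} use them for bandits. The Gaussian integral in the frequentist proof is the method of mixtures~\cite{PKL,APS}. Writing regret as a sum of gaps is the performance difference identity~\cite{KL}.

Bayesian analyses without confidence sets are known for linear bandits~\cite{KO,HB} and linear mixture MDPs~\cite{LL}. For $H=1$, Hamidi and Bayati~\cite{HB} also need only bounded variance, and their bound is sharper than Theorem~\ref{thm:bayes} by $\sqrt{\log T}$. Goo and Hong~\cite{GH} obtain minimax rates for posterior sampling in tabular and linear mixture MDPs. Their tabular proof, like ours, tests the sampled and true models each against its own value function. These results for MDPs use structure in the transitions that is absent here.

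\section{Conclusion}

The Bayesian bound of~\cite{AA} follows from second moments and a comparison of two parameters that fit the data. The same comparison repairs the analysis of optimism. We do not know whether some choice of confidence sets removes the factor $\sqrt2$ from Theorem~\ref{thm:freq}(b). It would also be useful to weaken the almost sure condition \eqref{eq:trace}, which Lemma~\ref{lem:thin} shows to be stronger than it looks.

\appendix

\section{Proof of Theorems \ref{thm:bayes} and \ref{thm:freq}}

\subsection{Modeling}

We begin with three observations. First, let $g_t^h=V_\opt(x_t^h)-{\phi_t^h}^\top\opt^h\in[0,1]$ be the gap of the action played. Since $g_t^h-\nu_t^h=V_\opt(x_t^h)-r_t^h-\gamma V_\opt(x_t^{h+1})$, telescoping shows that the regret equals
\begin{equation}\label{eq:gaps}
\sum_{h=1}^H\gamma^{h-1}\,\E\sum_{t=1}^Tg_t^h .
\end{equation}
Second, let $s_t^h=\sum_{i\le t}\nu_i^h\phi_i^h$. At $\omega=\opt$ the vector in \eqref{eq:residual} is $s_t^h-2\lambda\opt^h$, so
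\begin{equation}\label{eq:truth}
e_t^h(\opt)\le\|s_t^h\|_{(\Lambda_t^h)^{-1}}+\sqrt{2\lambda}L_\omega .
\end{equation}
Third, every $\omega\in\Omega$ has $|{\phi_t^h}^\top(\omega^h-\opt^h)|\le1$, so
\begin{equation}\label{eq:update}
\|\omega^h-\opt^h\|_{\Lambda_t^h}\le\|\omega^h-\opt^h\|_{\Lambda_{t-1}^h}+1 .
\end{equation}
The following lemmas are proved in Appendix~\ref{apx:lemmas}.

\begin{lemma}[Two Parameters]\label{lem:pair}
Let $\omega$ and $\omega'$ be covered on every subset of $[t]$. Put $D^h=\|\omega^h-\omega'^h\|_{\Lambda_t^h}$ and $D^{H+1}=0$. Then
\[
D^h\le e_t^h(\omega)+e_t^h(\omega')+\gamma\rho_{h+1}D^{h+1}\qquad(h\in[H]).
\]
If they are covered only on $[t]$, this holds with $\sqrt2\rho_{h+1}$ in place of $\rho_{h+1}$.
\end{lemma}

\begin{lemma}[Potential]\label{lem:pot}
If $\|u_t\|_2\le L_\phi$ and $G_t\succeq\lambda I+\sum_{i\le t}u_iu_i^\top$ for all $t$, then $\sum_{t\le T}\|u_t\|^2_{G_t^{-1}}\le\ell$.
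\end{lemma}

\begin{lemma}[Subsequences]\label{lem:thin}
Under \LinPSRL, if $\opt$ is almost surely covered on every $[t]$, then it is almost surely covered on every finite set of episodes.
\end{lemma}

\subsection{Optimism: regret of \LinUCB}\label{apx:ucb}

We first show that $\opt$ stays in the confidence sets. Fix $h$ and $t\le T$, and suppose $\sigma>0$, since otherwise $s_t^h=0$. Successive conditioning gives $\E\exp(\alpha^\top s_t^h/\sigma-\frac12\alpha^\top\chi_t^h\alpha)\le1$ for every $\alpha\in\mathbb R^d$. Averaging over $\alpha\sim\mathcal N(0,I/(2\lambda))$ gives
\[
\E\bigg[\Big(\frac{(2\lambda)^d}{\det\Lambda_t^h}\Big)^{1/2}
\exp\Big(\frac1{2\sigma^2}\|s_t^h\|^2_{(\Lambda_t^h)^{-1}}\Big)\bigg]\le1 .
\]
Since $\det\Lambda_t^h\le(2\lambda)^de^\ell$, Markov's inequality shows that $\|s_t^h\|^2_{(\Lambda_t^h)^{-1}}$ exceeds $\sigma^2(\ell+4\log(HT))$ with probability at most $(HT)^{-2}$. By \eqref{eq:truth} and a union bound, $\opt\in\C_t$ for all $0\le t\le T$, except with probability $1/(HT)$. The exceptional event contributes at most $1$ to \eqref{eq:gaps}.

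Outside that event, Lemma~\ref{lem:pair} and backward induction give $\|\omega^h-\opt^h\|_{\Lambda_{t-1}^h}\le2\beta'c_h$ for all $\omega\in\C_{t-1}$. Let $w\in\C_{t-1}^h$ be the vector chosen at $x_t^h$. Optimism and \eqref{eq:update}, extended to the closure by continuity, yield
\[
g_t^h\le{\phi_t^h}^\top(w-\opt^h)\le(2\beta'+1)c_h\|\phi_t^h\|_{(\Lambda_t^h)^{-1}} .
\]
By Lemma~\ref{lem:pot} and Cauchy--Schwarz, $\sum_tg_t^h\le(2\beta'+1)c_h\sqrt{T\ell}$. Also $\sum_h\gamma^{h-1}c_h\le\sqrt{H\brho}$, and the regret is at most $T$. This proves the explicit bound in (a). For its order, use $\log(HT)\le2\log T$ when $H\le T$, and $T\le\sqrt{\brho HT}$ otherwise. Part (b) follows in the same way from the last sentence of Lemma~\ref{lem:pair}. \qed

\subsection{Bayesian regret of \LinPSRL}\label{apx:bayes}

This proof does not use Appendix~\ref{apx:ucb}. Here $P_0$ is the same in all MDPs.

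\textbf{The true parameter has a small residual.}
Fix $h$ and drop it from the notation. Expand the square of $s_t=s_{t-1}+\nu_t\phi_t$. The cross term has mean zero, because $s_{t-1}$, $\phi_t$ and $\Lambda_t$ are determined before $\nu_t$. Since $\Lambda_t\succeq\Lambda_{t-1}$,
\[
\E\|s_t\|^2_{\Lambda_t^{-1}}\le\E\|s_{t-1}\|^2_{\Lambda_{t-1}^{-1}}+\sigma^2\,\E\|\phi_t\|^2_{\Lambda_t^{-1}} .
\]
Summing and using Lemma~\ref{lem:pot} bounds the left side by $\sigma^2\ell$. By \eqref{eq:truth}, $\E[e_t^h(\opt)^2]\le\beta^2$ for $0\le t\le T$.

\textbf{The sample is close to the true parameter.}
Jointly with the first $t-1$ episodes, $\omega_t$ has the same law as $\opt$. Hence $\omega_t\in\Omega$ and $\E[e_{t-1}^h(\omega_t)^2]\le\beta^2$. For the same reason, Lemma~\ref{lem:thin} shows that both parameters are almost surely covered on every subset of $[t-1]$.

Put $\Delta_t^h=\omega_t^h-\opt^h$. Take $L^2$ norms in Lemma~\ref{lem:pair} and induct backward on $h$. This gives $(\E\|\Delta_t^h\|^2_{\Lambda_{t-1}^h})^{1/2}\le2\beta c_h$, and \eqref{eq:update} then gives $(\E\|\Delta_t^h\|^2_{\Lambda_t^h})^{1/2}\le(2\beta+1)c_h$. By Cauchy--Schwarz, any random vectors $u_t$ therefore satisfy
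\begin{equation}\label{eq:cs}
\E\sum_{t\le T}|u_t^\top\Delta_t^h|\le(2\beta+1)c_h\Big(T\,\E\sum_{t\le T}\|u_t\|^2_{(\Lambda_t^h)^{-1}}\Big)^{1/2}.
\end{equation}

\textbf{Summing the gaps.}
Let $K=(2\beta+1)\sqrt{T\ell}$. The agent is greedy for $\omega_t$, so
\begin{equation}\label{eq:split}
g_t^h={\phi_t^h}^\top\Delta_t^h+\big[V_\opt(x_t^h)-V_{\omega_t}(x_t^h)\big].
\end{equation}
By \eqref{eq:cs} and Lemma~\ref{lem:pot}, the expected sum over $t$ of the first term is at most $Kc_h$.

For $h=1$ the bracket has mean zero, since $\opt$ and $\omega_t$ have the same law and $x_t^1$ is independent of them. For $h\ge2$ the state may depend on both parameters, so we bound the bracket by $|u_t^\top\Delta_t^h|$ with $u_t=\phi_\opt(x_t^h)$. Coverage on $[t]$ lets us apply Lemma~\ref{lem:pot} with $G_t=(1+\rho_h^2)\Lambda_t^h$. By \eqref{eq:cs}, the expected sum of these brackets is at most $K(1+\rho_h)c_h$.

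Finally, $\gamma\rho_hc_h\le c_{h-1}$. Substituting in \eqref{eq:gaps},
\begin{align*}
\mathbf{BayesReg}_T&\le K\sum_{h=1}^H\gamma^{h-1}c_h+K\sum_{h=2}^H\gamma^{h-1}(1+\rho_h)c_h\\
&\le3K\sum_{h=1}^H\gamma^{h-1}c_h\le3K\sqrt{H\brho}.\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Lemmas}\label{apx:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $v_i=V_\omega(x_i^{h+1})-V_{\omega'}(x_i^{h+1})$ for $i\le t$. Subtracting the two vectors in \eqref{eq:residual} gives
\[
D^h\le e_t^h(\omega)+e_t^h(\omega')+\gamma\Big\|\sum_iv_i\phi_i^h\Big\|_{(\Lambda_t^h)^{-1}} .
\]
The last norm is at most $\|v\|_2$, because $|\sum_iv_i\,w^\top\phi_i^h|\le\|v\|_2\|w\|_{\Lambda_t^h}$ for all $w$. If $h=H$, then $v=0$. Otherwise put $\Delta=\omega^{h+1}-\omega'^{h+1}$. Each value is a maximum over actions, so
\[
\phi_{\omega'}(x_i^{h+1})^\top\Delta\le v_i\le\phi_\omega(x_i^{h+1})^\top\Delta .
\]
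Apply \eqref{eq:cover} to $\omega$ on $S=\{i:v_i\ge0\}$, and to $\omega'$ on $[t]\setminus S$:
\begin{align*}
\|v\|_2^2&\le\sum_{i\in S}\big(\phi_\omega(x_i^{h+1})^\top\Delta\big)^2+\sum_{i\in[t]\setminus S}\big(\phi_{\omega'}(x_i^{h+1})^\top\Delta\big)^2\\
&\le\rho_{h+1}^2\,\Delta^\top(2\lambda I+\chi_t^{h+1})\Delta=(\rho_{h+1}D^{h+1})^2 .
\end{align*}
If coverage is known only on $[t]$, extend both sums to $[t]$. Each is then at most $(\rho_{h+1}D^{h+1})^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
It suffices to treat $G_t=\lambda I+\sum_{i\le t}u_iu_i^\top$. Then
\[
\|u_t\|^2_{G_t^{-1}}=1-\frac{\det G_{t-1}}{\det G_t}\le\log\frac{\det G_t}{\det G_{t-1}} .
\]
Sum over $t$ and use $\det G_T\le(\lambda+TL_\phi^2)^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
The idea is that deleting episodes from a possible run leaves a possible run. Let $M$ be the true MDP and $z_i$ the $i$th episode, and let $\Prob$ be the law of $(M,(M_i,z_i)_{i\le t})$. Define a second law $\Q$, under which $M\sim\Pi$ and the pairs $(M_i,z_i)$ are i.i.d.\ and independent of $M$. Each pair is generated by drawing $M_i\sim\Pi$ and running its greedy policy in the reference MDP. By Bayes' rule,
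\[
\frac{d\Prob}{d\Q}=\prod_{i\le t}\bigg[p(z_i\mid M)\,
\frac{\prod_{j<i}p(z_j\mid M_i)}{\int\prod_{j<i}p(z_j\mid m)\,\Pi(dm)}\bigg].
\]
Under $\Q$ each denominator has mean one, so it is almost surely finite. Where it vanishes, so does its numerator almost surely, and we read $0/0$ as $0$.

For $S\subseteq[t]$, let $E_S$ be the event that $p(z_i\mid M)>0$ for all $i\in S$ and $p(z_j\mid M_i)>0$ for all $j<i$ in $S$. Up to null sets, the density is positive exactly on $E_{[t]}$. Let $B_S$ be the event that $\opt$ is not covered on $S$, and let $k=|S|$. The hypothesis $\Prob(B_{[k]})=0$ and the density for $k$ episodes give $\Q(B_{[k]}\cap E_{[k]})=0$. The pairs are i.i.d.\ under $\Q$, so $\Q(B_S\cap E_S)=0$. Since $E_{[t]}\subseteq E_S$, it follows that $\Prob(B_S)=0$. There are only countably many finite sets $S$.
\end{proof}

\section{Why the confidence sets have to change}\label{apx:example}

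For $\gamma=1$, Lemma~1 of~\cite{AA} uses the sets
\[
\C_t^h=\{w:\|w-\widehat\omega_t^h\|_{\lambda I+\chi_t^h}\le\theta_t^h\},\qquad
\theta_t^h=b_t+\rho_{h+1}\theta_t^{h+1}.
\]
Here $b_t\ge\sqrt\lambda L_\omega$, with equality when $\sigma=0$. The center $\widehat\omega_t^h$ is the ridge estimate for the pessimistic targets $r_i^h+\min_{w\in\C^{h+1}}\max_a\phi(x_i^{h+1},a)^\top w$, and for the targets $r_i^H$ when $h=H$. The time index of $\C^{h+1}$ can be read in more than one way in~\cite{AA}, so we allow any time up to $t$.

The proof there bounds the distance from the pessimistic parameter to the true one by the radius of the set, although it can be the diameter. The regret bound itself fails as a result.

\begin{proposition}
For each $T$ there is an MDP with $d=1$, $H=5$, $\gamma=L_\phi=L_\omega=1$, $\sigma=0$, $\lambda=1/8$ and $\brho=55$ that satisfies \eqref{eq:trace} for every sequence of episodes, and on which \LinUCB{} with these sets has regret $(T-1)(1-(8T)^{-1/2})$.
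\end{proposition}

\begin{proof}
Let $\varepsilon=(8T)^{-1/2}$. The initial state has two actions, each leading to its own deterministic chain of four states with one action each. The first action and its chain have feature $1$, with reward $1$ at step $5$ and $0$ before. The second action has feature and reward $\varepsilon$, and its chain has zero features and rewards. Thus $\opt^h=1$, and \eqref{eq:trace} always holds with $\rho_1=1/\varepsilon$ and $\rho_2=\dots=\rho_5=1$. We get $c_h=6-h$, $\brho=55$ and $\theta_t^h=(6-h)/\sqrt8$.

Initially $\C_0^h=[-(6-h),6-h]$, so episode $1$ takes the first action. Suppose that episodes $2,\dots,t$ take the second, where $1\le t<T$. Let $y^h$ be the target of episode $1$ at step $h$. For $h\ge2$, the left endpoint of $\C_t^h$ is $\frac89y^h-\frac{6-h}3$. Here $y^5=1$, and every other $y^h$ is a left endpoint at step $h+1$. So the left endpoints at steps $5,4,3,2$ are at most
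\[
\tfrac59,\qquad 0,\qquad -1,\qquad -\tfrac{20}9
\]
at all times up to $t$, including time $0$. With $n=t-1$, the right endpoint of $\C_t^1$ has the sign of
\[
y^1+n\varepsilon^2+\tfrac5{\sqrt8}\sqrt{\tfrac98+n\varepsilon^2}
\le-\tfrac{20}9+\tfrac18+\tfrac{5\sqrt{10}}8<0 .
\]
Every $w\in\C_t^1$ is therefore negative, so $\varepsilon w>w$ and the agent takes the second action again. Each such episode costs $1-\varepsilon$.
\end{proof}

\section{Variants of the Bayesian setting}\label{apx:variants}

\textbf{An initial distribution that depends on the MDP.}
The only step that changes is the bracket in \eqref{eq:split} for $h=1$. For $t\ge2$, let $\widehat P$ be the empirical law of $x_1^1,\dots,x_{t-1}^1$. Given the MDP, these states are i.i.d.\ with law $P_0$. Writing $Pf=\int f\,dP$, we have
\[
\E V_\opt(x_t^1)=\E\,\widehat PV_\opt=\E\,\widehat PV_{\omega_t},\qquad
\E V_{\omega_t}(x_t^1)=\E\,P_0V_{\omega_t}.
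\]
So the bracket has mean at most $\E\sup_{\omega\in\Omega}(\widehat P-P_0)V_\omega$. On initial states, $V_\omega$ takes values in $[0,1]$ and is $L_\phi$-Lipschitz in $\omega^1$. These functions thus have a $T^{-1/2}$-net in the supremum norm of size $N\le(1+2L_\phi L_\omega\sqrt T)^d$. Hoeffding's lemma, applied to the maximum over the net, bounds the expected supremum by $2T^{-1/2}+\sqrt{\log N/(2(t-1))}$. The added regret is at most
\[
1+2\sqrt T+\sqrt{2T\log N}=\Oh(\sqrt{dT\log T}),
\]
which is within the bound of Theorem~\ref{thm:bayes}.

\textbf{Independent draws at each step.}
Suppose that each $\omega_t^h$ comes from its own posterior draw. In Lemma~\ref{lem:thin}, replace $M_i$ by an $H$-tuple of MDPs, with one posterior factor for each. In Appendix~\ref{apx:bayes}, bound $\Delta_t^h$ by applying Lemma~\ref{lem:pair} to the $h$th draw. The result is unchanged.

\textbf{Models without a likelihood.}
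Densities are used only in Lemma~\ref{lem:thin}. Without them, the last sentence of Lemma~\ref{lem:pair} gives Theorem~\ref{thm:bayes} with $\brho$ computed from the constants $\sqrt2\rho_h$.

\end{document}
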